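\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Least Healing Budget for Periodic Epidemic Processes in Discrete Time: Pulses and Odd Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the distributed control law of Gracy, Par\'e, Sandberg and Johansson for the discrete-time periodic susceptible-infected-susceptible (SIS) model can be improved. The cost of a control is its long-run total healing dose per step, and every dose admitted by the model is allowed. On undirected networks in which each agent has total infection weight $b<1$ per step, the cost of their law can be reduced by a factor of at most $2b\log(1+1/b)/\log(1+b)$. This factor is exact when the graphs share a bipartition. For any fixed periodic sequence of strongly connected networks, the least cost is $\kappa\lambda h/(\log(1/h)+O(1))$ as the sampling parameter $h$ tends to zero. Here $\lambda$ is the spectral radius of the averaged infection matrix, and $\kappa$ is the value of a pursuit game. If only the weights vary, on a fixed undirected graph with $n$ vertices, then $\kappa=(n+\tau)/2$, where $\tau$ is the least number of vertices meeting every odd cycle. Finally, on static undirected regular networks the least cost is NP-hard to approximate within some constant factor, and, under the Unique Games Conjecture, within any factor below the factor two that synchronized pulses achieve.
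\end{abstract}

\section{Introduction}
A health authority with a limited supply of medicine can hand it out steadily, or it can save it for mass campaigns. If it runs campaigns, it must also decide whether neighboring communities are treated together or in turn. These choices lead to a basic question: over all possible timings, what is the least amount of treatment that eradicates an epidemic on a given contact network?

We study this question for the discrete-time SIS model on periodic networks analyzed by Gracy, Par\'e, Sandberg and Johansson \cite{gracy}. They prove that the virus dies out if each agent, at each step, heals slightly faster than its total infection rate \cite[Theorem~4]{gracy}. They point out that this law presumes ample resources, and their simulations show that applying it during part of the period, at a higher intensity, can also succeed. They do not determine how much treatment is necessary. We give lower bounds that hold for all controls, and periodic controls that meet them.

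\subsection*{Related Works}
For static networks, the cheapest \emph{constant} healing rates can be found by convex optimization \cite{preciado}, and also in a distributed way \cite{mai}. In continuous time, convexity persists when the diagonal of a positive linear system is a time-varying input \cite{rantzer}. The discrete-time problem below behaves differently: extreme doses are the efficient ones, and the optimum is combinatorial.

It is known that pulses can save treatment. The closest work is that of Liu, Zhou and Van Mieghem \cite{liu}, who cure a fraction $u$ of a static network at regular instants in continuous time, and obtain a mean-field threshold proportional to $\log(1/(1-u))$. Our synchronized schedules are a discrete-time form of their strategy. The benefit of synchronizing campaigns across regions is the theme of \cite{browne,gao}. These works analyze prescribed families of pulses. We bound all schedules, and find that in the model of \cite{gracy} synchronization can cost twice as much as necessary.

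For the stochastic SIS process with observed infections, the curing budget is governed by quantities related to cutwidth \cite{drak,yi}. That setting differs from the deterministic one considered here. Our pursuit game is related to searching for an invisible intruder \cite{britnell,bern} and to the treatment number of \cite{clarke}, but our evader is never caught; we count the moves it is forced to make. On a static undirected graph, with one vertex treated at a time, this count is the offline cost of the $(n-1)$-server problem \cite{manasse} with a free initial position. We are not aware of earlier work that links an eradication budget to odd cycles.

\subsection*{Contributions}
Let $J^*$ be the least cost of eradication, and $J_0$ the cost of the law in \cite{gracy}. For periodic sequences of strongly connected networks we show the following.
\begin{enumerate}[label=(\roman*)]
\item On undirected regular networks, $J^*$ is determined within a factor two, and exactly if the graphs share a bipartition. No limit is taken; see Theorem~\ref{thm:regular}.
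\item On undirected networks in which each agent has a permanent contact of weight at least $a$, we have $J_0/J^*\le 3\log(1/a)+4$; see Theorem~\ref{thm:permanent}.
\item For every fixed network, directed or not, $J^*$ is determined asymptotically as $h\to0$; see Theorem~\ref{thm:general}. For a fixed undirected topology, the constant is given by the odd cycle transversal number; see Theorem~\ref{thm:oct}. Theorem~\ref{thm:uniform} gives a version that is uniform in $n$ for static undirected regular networks.
\item Approximating $J^*$ is NP-hard, and on static undirected regular networks the factor two is optimal under the Unique Games Conjecture; see Theorem~\ref{thm:hard}.
\end{enumerate}

\subsection*{Outline}
Section~\ref{sec:form} states the problem, and Section~\ref{sec:prelim} gives two reductions. Sections~\ref{sec:all} and~\ref{sec:small} treat arbitrary and small sampling parameters, respectively. Section~\ref{sec:hard} concerns complexity, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

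\subsection*{Notation}
We write $V=\{1,\dots,n\}$, $\one$ for the all-ones vector, $\one_A$ for the indicator vector of a set $A$, and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors or matrices are entrywise, and logarithms are natural. Products are abbreviated as $M_{T:0}=M(T-1)\cdots M(0)$. For an undirected graph $G$, the \emph{odd cycle transversal number} $\tau(G)$ is the least number of vertices whose deletion leaves a bipartite graph. A loop counts as an odd cycle, and a vertex with a loop lies in no independent set. Thus $n-\tau(G)$ is the largest size of a union of two independent sets.

\section{Problem Formulation}\label{sec:form}
The model of \cite{gracy} is
\begin{equation}\label{eq:sis}
x(k+1)=x(k)+h\big((I-X(k))\bar B(k)-D(k)\big)x(k).
\end{equation}
Here $x(k)\in[0,1]^n$ lists the infection levels, $X(k)=\diag(x(k))$, $h>0$ is the sampling parameter, $\bar B(k)$ holds the infection rates, and $D(k)=\diag(\delta_i(k))$ holds the healing rates. The disease-free equilibrium (DFE) is $x=0$. Put
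\[
W(k)=[w_{ij}(k)]=h\bar B(k),\qquad d_i(k)=h\delta_i(k).
\]
The \emph{dose} $d_i(k)$ is the fraction of the infection at agent $i$ that is cured at step $k$. The graph $G_k$ has an edge from $j$ to $i$ when $w_{ij}(k)>0$. The following assumptions, drawn from \cite{gracy}, are in force throughout.

\begin{assm}\label{as:1}
We have $n\ge2$. The matrices $\bar B(k)$ are nonnegative and have period $p$, and every row sum of every $W(k)$ is at most one.~$\blacksquare$
\end{assm}
\begin{assm}\label{as:2}
Every $G_k$ is strongly connected.~$\blacksquare$
\end{assm}

The doses are the control input. As in \cite[Assumptions~2 and~3]{gracy}, they may take any value in $[0,1]$. A \emph{schedule} is a sequence $d(k)\in[0,1]^n$, $k\ge0$. Its total dose and its \emph{cost} are
\[
C_T=\sum_{k<T}\sum_{i\in V}d_i(k),\qquad J(d)=\liminf_{T\to\infty}C_T/T .
\]
\begin{defn}
A schedule is \emph{eradicating} if $x(k)\to0$ for at least one $x(0)\in(0,1)^n$. For $u\in(0,1]$, let $J^*_u$ be the infimum of $J(d)$ over eradicating schedules with all doses at most $u$. Put $J^*=J_1^*$.~$\blacksquare$
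\end{defn}
The requirement is deliberately weak, so that our lower bounds cover aperiodic controls and the doses generated by any feedback law. Every upper bound below is approached by periodic schedules that make the DFE globally exponentially stable (GES) on $[0,1]^n$. Their periods are multiples of $p$.

The law of \cite[Theorem~4]{gracy} is $d_i(k)=\sum_jw_{ij}(k)+h\gamma_i$, with $\gamma_i>0$. As $\gamma_i\to0$, its cost decreases to
\[
J_0=\frac1p\sum_{k<p}\one^\top W(k)\one .
\]
Our objectives are:
\begin{enumerate}[label=(\roman*)]
\item to bound the possible improvement $J_0/J^*$;
\item to identify the features of the network that determine $J^*$;
\item to decide how well $J^*$ can be approximated efficiently.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
Define
\[
M(k)=I-\diag(d(k))+W(k),\qquad z(k)=M_{k:0}\one,\qquad Z_k=\one^\top z(k).
\]
Every $W(k)$ has nonzero rows, so all entries of $z(k)$ are positive. Without treatment, the transition matrix over one period and the growth factor per step are
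\[
F=(I+W(p-1))\cdots(I+W(0)),\qquad r=\rho(F)^{1/p}>1 .
\]
The first lemma reduces lower bounds to the linearized system with extreme doses.

\begin{lem}\label{lem:lower}
Suppose there are constants $c_1$, $c_2>0$, $c_3$ and a positive integer $N$ such that
\begin{equation}\label{eq:affine}
\log Z_T\ge c_1T-c_2C_T-c_3
\end{equation}
for all multiples $T$ of $N$ and all schedules with doses in $\{0,u\}$. Then $J_u^*\ge c_1/c_2$.~$\blacksquare$
\end{lem}
\textit{Proof:} See Appendix.~$\square$

The second lemma turns a finite burst of treatment into a periodic schedule by adding a rest.

\begin{lem}\label{lem:upper}
Let $\ell$ be a multiple of $p$. Suppose that doses $d(0),\dots,d(\ell-1)\in[0,u]^n$ give $\rho(M_{\ell:0})\le\mu<1$. Then
\[
J_u^*\le\frac{C_\ell\log r}{\ell\log r+\log(1/\mu)},
\]
and the right side is a limit of costs of periodic schedules that make the DFE GES.~$\blacksquare$
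\end{lem}
\textit{Proof:} See Appendix.~$\square$

\section{Bounds for Every Sampling Parameter}\label{sec:all}
Call the network \emph{undirected} if every $W(k)$ is symmetric, \emph{$b$-regular} if all row sums of all $W(k)$ equal $b$, and \emph{static} if $p=1$.

On a static undirected network, constant doses cannot improve on $J_0$. Indeed, they must give $\rho(M)\le1$ (see \eqref{eq:growth} in the Appendix), whence $\one^\top M\one\le n$ and $\sum_id_i\ge J_0$. Any saving there must come from timing. For regular networks, where $J_0=nb$, the next result measures this saving. Put
\[
\theta(s)=\frac{\log(1+b)}{\log(1+b)-\log(s+b)},\qquad 0\le s<1 .
\]
\begin{thm}\label{thm:regular}
Let the network be undirected and $b$-regular, with $b<u\le1$. Then
\begin{equation}\label{eq:regular}
\frac{nu}{2}\,\theta\big(\sqrt{1-u}\big)\le J_u^*\le nu\,\theta(1-u).
\end{equation}
The left inequality is an equality if the graphs $G_k$ have a common bipartition and $b+\sqrt{1-u}<1$. In particular, for $u=1$,
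\[
\frac{b\log(1+1/b)}{\log(1+b)}\le\frac{J_0}{J^*}\le\frac{2b\log(1+1/b)}{\log(1+b)},
\]
with equality on the right when there is a common bipartition.~$\blacksquare$
\end{thm}
\textit{Proof:} See Appendix.~$\square$

The upper bound in \eqref{eq:regular} comes from treating all agents together. It is the best possible among \emph{synchronized} schedules, in which all agents receive the same dose, since for these $Z_T=n\prod_{k<T}(1+b-d_1(k))$ and the logarithm is concave. In the bipartite case the optimal bursts treat the two sides alternately. For $u=1$ this halves the cost.

\begin{rem}
In \eqref{eq:sis}, transmission continues during a treatment step. A full dose at an agent therefore leaves only the infection that arrives in that step. Under alternation, an infection must cross an edge at almost every step to survive, although only half of the agents are being treated.

The saving relies on large doses being priced linearly. Such doses are admitted in \cite{gracy}, but for them \eqref{eq:sis} is a model in its own right and not a close approximation of a differential equation. For a fixed cap $u<1$ and $b\to0$, \eqref{eq:regular} gives $J_0/J_u^*\to u^{-1}\log(1/(1-u))$. This is the gain of the pulses in \cite{liu}, so in that regime no other timing does asymptotically better.~$\blacksquare$
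\end{rem}

A logarithmic limit on the improvement also holds without regularity, provided that each agent keeps one contact at all times.

\begin{thm}\label{thm:permanent}
Let the network be undirected, with row sums at most $b\le1$. Suppose that for each $i$ there is an $i'$ with $w_{ii'}(k)\ge a>0$ for all $k$. Then
\[
\frac{J_0}{J^*}\le\frac{2b}{\log(1+b)}\log\frac1a+4b\le3\log\frac1a+4 .\qquad\blacksquare
\]
\end{thm}
\textit{Proof:} See Appendix.~$\square$

For a fixed $\bar B(\cdot)$ and $h\to0$, the first bound is $(2+o(1))\log(1/h)$, which is sharp by Theorem~\ref{thm:regular}. Section~\ref{sec:ex} shows that the permanent contacts cannot be dispensed with.

\section{The Least Budget for Small Sampling Parameters}\label{sec:small}
When $h$ is small, each transmission that an infection is forced to make during a burst reduces it by a factor of order $h$. This suggests counting the treatments needed per forced transmission.

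\begin{defn}
A \emph{campaign} is a sequence $S=(S_0,\dots,S_{\ell-1})$ of subsets of $V$, with $\ell$ a multiple of $p$. Its size is $|S|=\sum_k|S_k|$. A \emph{route} is a sequence of vertices $i_0,\dots,i_\ell$ in which each step $k$ is either a \emph{stay}, with $i_{k+1}=i_k\notin S_k$, or a \emph{move} along an edge (possibly a loop) of $G_k$. Let $H(S)$ be the least number of moves in a route, and put
\[
\kappa=\inf\{|S|/H(S):H(S)>0\}.\qquad\blacksquare
\]
\end{defn}
The number $\kappa$ depends on the graphs but not on the weights. A route that moves only when forced shows that $\kappa\ge1$, and the choice $S_k=V$ shows that $\kappa\le n$.

\begin{thm}\label{thm:general}
Fix $\bar B(\cdot)$, and let $\lambda=\rho\big(\frac1p\sum_{k<p}\bar B(k)\big)$. As $h\to0$,
\[
J^*=\frac{\kappa\lambda h}{\log(1/h)+O(1)},
\]
where the implied constant depends on $\bar B(\cdot)$.~$\blacksquare$
\end{thm}
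\textit{Proof:} See Appendix.~$\square$

Since $J_0$ is proportional to $h$, the ratio $J_0/J^*$ has order $\log(1/h)$ on every fixed network. For a fixed undirected topology we can solve the game.

\begin{thm}\label{thm:oct}
Suppose that every $G_k$ is the same undirected graph $G$. The weights may vary with time and need not be symmetric. Then $\kappa=(n+\tau(G))/2$, and hence, for fixed $\bar B(\cdot)$ and $h\to0$,
\[
J^*=\frac{n+\tau(G)}{2}\cdot\frac{\lambda h}{\log(1/h)+O(1)} .\qquad\blacksquare
\]
\end{thm}
\textit{Proof:} See Appendix.~$\square$

The optimal campaigns are simple. Split $V$ into independent sets $V_0,V_1$ and a set $R$ of size $\tau(G)$, and treat $V_0,R,V_1,R$ cyclically. Thus the agents in a smallest odd cycle transversal are treated twice as often as the others.

These estimates require $h$ to be small in terms of $n$. For static undirected regular networks, a different argument removes that dependence.

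\begin{thm}\label{thm:uniform}
For every $\varepsilon>0$ there is $b_0>0$, depending only on $\varepsilon$, with the following property. Let the network be static, undirected and $b$-regular with $b\le b_0$. Let $G$ be its graph and $a$ the least positive entry of $W$. Then
\[
(1-\varepsilon)\,\frac{n+\tau(G)}2\cdot\frac{b}{\log(1/a)}\le J^*\le(1+\varepsilon)\,\frac{n+\tau(G)}2\cdot\frac{b}{\log(1/b)} .\qquad\blacksquare
\]
\end{thm}
\textit{Proof:} See Appendix.~$\square$

For regular graphs of bounded degree with equal weights, $b/a$ is bounded, so the two sides agree asymptotically as $b\to0$, uniformly in $n$. The value of $b_0$ given by the proof is very small, and we have not optimized it.

\section{Complexity of Optimal Control}\label{sec:hard}
To \emph{approximate $J^*$ within a factor $c$} is to return a number in $[J^*,cJ^*]$, given a rational matrix $W$. On undirected $b$-regular networks with $b<1$, Theorem~\ref{thm:regular} shows that the cost $n\theta(0)$ of synchronized pulses is within a factor two. These pulses require only the value of $b$ and a common clock. The next result limits what further computation can achieve.

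\begin{thm}\label{thm:hard}
Consider static, undirected, $b$-regular networks with $b<1$.
\begin{enumerate}[label=(\roman*)]
\item There are constants $c>1$ and $a>0$ such that approximating $J^*$ within a factor $c$ is NP-hard, even when $W$ is $a$ times the adjacency matrix of a connected graph with all degrees equal to seven.
\item Assuming the Unique Games Conjecture, approximating $J^*$ within any fixed factor $c<2$ is NP-hard when the weights are part of the input.~$\blacksquare$
\end{enumerate}
\end{thm}
\textit{Proof:} See Appendix.~$\square$

\section{Examples}\label{sec:ex}
\emph{Regular bipartite networks.} The following values of the improvement over $J_0$ are obtained from Theorem~\ref{thm:regular}.
\begin{center}
\begin{tabular}{l|cccc}
$(b,u)$ & $(0.5,1)$ & $(0.1,1)$ & $(0.01,1)$ & $(0.1,0.84)$\\\hline
synchronized schedules & 1.35 & 2.52 & 4.64 & 1.80\\
all schedules & 2.71 & 5.03 & 9.28 & 1.97
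\end{tabular}
\end{center}
Short bursts already help. Take a static network with $b=0.01$ and sides $V_0,V_1$, which have equal size by regularity. Give full doses to $V_0,V_1,V_0$ in turn, and then rest for 800 steps. The transition matrix has infinity norm at most $(3b^2+b^3)(1+b)^{800}<1$. The cost $1.5n/803$ improves on $J_0$ by a factor $5.35$, more than any synchronized schedule does.

\emph{A directed cycle.} Label the agents modulo $n$, with edges $i\to i+1$, and take $S_k=\{k\}$. Along a route, the residue $i_k-k$ is unchanged by a move and decreases by one at a stay, and no stay is allowed at residue $0$. A route thus has fewer than $n$ stays, so $\kappa=1$. At the other extreme, an undirected graph with a loop at every vertex has $\kappa=n$ by Theorem~\ref{thm:oct}.

\emph{A rotating star.} Let $p=n\ge3$, and let $G_k$ be the undirected star with center $k$ modulo $n$, with all infection rates equal to $\beta$. Then $\lambda=2\beta(n-1)/n$ and $J_0=n\lambda h$. Take $S_k=\{k-1,k+1\}$, and again follow the residue $i_k-k$. A stay lowers it by one and is forbidden at $\pm1$. A move from a nonzero residue leads to $-1$. Hence a route that reaches $-1$ remains there and moves at every later step. A stay at $0$ leads to $-1$, and from any residue in $\{1,\dots,n-2\}$ at most $n-3$ stays are possible before $-1$ is reached. So $H(S)\ge\ell-n$ and $\kappa\le2$. By Theorem~\ref{thm:general},
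\[
J_0/J^*\ge\big(n/2-o(1)\big)\log(1/h)\qquad(h\to0).
\]
Although every graph here is undirected and connected, the improvement exceeds the limit of Theorem~\ref{thm:permanent} by a factor of at least $n/4-o(1)$.

\section{Conclusion}\label{sec:concl}
We have determined how much of the treatment used by the law of \cite{gracy} can be saved. The answer is exact for undirected regular networks with a common bipartition, and asymptotically exact as $h\to0$ for every fixed periodic sequence of strongly connected networks. We do not have a closed form for $\kappa$ when the graphs are directed or change with time. Our schedules also use a common clock, and approach the optimum through long bursts and rests. The least cost under a bound on the period remains to be found.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:lower}:}
Take any schedule with doses in $[0,u]$. Independently replace each $d_i(k)$ by $u$ with probability $d_i(k)/u$, and by $0$ otherwise. The resulting quantities satisfy $\mathbb E\tilde C_T=C_T$ and, by independence of the matrix factors, $\mathbb E\tilde Z_T=Z_T$. Jensen's inequality gives $\log Z_T\ge\mathbb E\log\tilde Z_T$. Hence \eqref{eq:affine} holds for the original schedule.

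Now let the schedule be eradicating, from $x(0)\in(0,1)^n$. We have
\begin{equation}\label{eq:comp}
x_i(k+1)=(1-d_i(k))x_i(k)+(1-x_i(k))\,[W(k)x(k)]_i .
\end{equation}
By induction $x(k)\in(0,1)^n$, and $x(k+1)\ge(1-\|x(k)\|_\infty)M(k)x(k)$. Therefore
\[
n\ge\one^\top x(T)\ge Z_T\,\min_ix_i(0)\prod_{k<T}(1-\|x(k)\|_\infty).
\]
The factors in the product are positive and tend to one, so
\begin{equation}\label{eq:growth}
\limsup_{T\to\infty}T^{-1}\log Z_T\le0 .
\end{equation}
With \eqref{eq:affine}, this gives $\liminf C_T/T\ge c_1/c_2$ along multiples of $N$. The doses are bounded, so the same holds along all $T$.~$\square$

\subsection*{Proof of Lemma~\ref{lem:upper}:}
Fix $\varepsilon\in(0,1)$. Apply the given doses $m$ times, and then give no treatment for $pm'$ steps, where
\[
m'=\left\lfloor\frac{(1-\varepsilon)m\log(1/\mu)}{p\log r}\right\rfloor .
\]
By Gelfand's formula, $\log\|F^{m'}(M_{\ell:0})^m\|_\infty\le-\varepsilon m\log(1/\mu)+o(m)$, which is negative for large $m$. Repeat this schedule periodically. By \eqref{eq:comp}, $0\le x(k+1)\le M(k)x(k)$, so the DFE is GES. The cost is $mC_\ell/(m\ell+pm')$. Let $m\to\infty$ and then $\varepsilon\to0$.~$\square$

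\subsection*{Proof of Theorem~\ref{thm:regular}:}
Put $\sigma=\sqrt{1-u}$ and $\Lambda=\log\frac{1+b}{\sigma+b}$. Consider doses in $\{0,u\}$. Fix a step $k$, omit it from the notation, and let $s_i=1-d_i$. By regularity,
\[
\frac{z_i(k+1)}{z_i}=\sum_j\frac{w_{ij}}b\Big(s_i+b\frac{z_j}{z_i}\Big).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pair}
\Big(s_i+b\frac{z_j}{z_i}\Big)\Big(s_j+b\frac{z_i}{z_j}\Big)\ge\big(\sqrt{s_is_j}+b\big)^2 .
\end{equation}
Using concavity of the logarithm, and then pairing $(i,j)$ with $(j,i)$, we obtain
\[
\sum_i\log\frac{z_i(k+1)}{z_i}\ge\sum_{i,j}\frac{w_{ij}}b\log\big(\sqrt{s_is_j}+b\big).
\]
Moreover,
\[
\log\big(\sqrt{s_is_j}+b\big)\ge\log(1+b)-\Lambda(d_i+d_j)/u .
\]
This is an equality if at most one of $d_i,d_j$ is nonzero. If both equal $u$, it follows from $(1+b)(\sigma^2+b)-(\sigma+b)^2=b(1-\sigma)^2$. Summing over $i,j$ and $k<T$ yields
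\[
n\log Z_T\ge\sum_i\log z_i(T)\ge nT\log(1+b)-2\Lambda C_T/u .
\]
Lemma~\ref{lem:lower} gives the left inequality in \eqref{eq:regular}.

For the upper bounds, note that $r=1+b$. Giving dose $u$ to all agents for $p$ steps yields $C_p=nup$ and $\rho(M_{p:0})=(1-u+b)^p<1$. Lemma~\ref{lem:upper} gives the right inequality.

If $V_0,V_1$ is a common bipartition, give dose $u$ to $V_{k\bmod2}$ at step $k$. Then $z(k)$ is constant on each side. List first its value on the side about to be treated, and second its value on the other side. At each step this pair is multiplied by
\[
\begin{bmatrix}b&1\\ \sigma^2&b\end{bmatrix},
\]
whose spectral radius is $b+\sigma$. Since $\|M_{k:0}\|_\infty=\|z(k)\|_\infty$, it follows that $\rho(M_{2p:0})\le(b+\sigma)^{2p}<1$. As $C_{2p}=nup$, Lemma~\ref{lem:upper} gives $J_u^*\le\frac{nu}2\theta(\sigma)$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:permanent}:}
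Take doses in $\{0,1\}$, and let $T$ be a multiple of $p$. For each agent $i$, repeatedly choose the latest step $k<T$ at which $i$ is treated and which is not yet covered, and cover the group of steps $\{k-1,k\}$, or $\{0\}$ if $k=0$. The groups of one agent are disjoint, and there are at most $C_T$ groups in all.

Passing through $i'$ gives $z_i(k+1)\ge az_{i'}(k)\ge a^2z_i(k-1)$ for $k\ge1$, and $z_i(1)\ge a\ge a^2z_i(0)$. Hence the covered steps contribute at least $-2C_T\log(1/a)$ to
\[
\sum_i\log z_i(T)=\sum_i\sum_{k<T}\log\frac{z_i(k+1)}{z_i(k)} .
\]
Let $U_k$ be the set of agents for which step $k$ is not covered. These agents are untreated at step $k$, and $\sum_{k<T}|V\setminus U_k|\le2C_T$. For $i\in U_k$, use concavity of the logarithm with weights $w_{ij}(k)/b$, $j\in U_k$, placing the remaining weight on the value $1$. Together with \eqref{eq:pair}, this gives
\begin{align*}
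\sum_{i\in U_k}\log\frac{z_i(k+1)}{z_i(k)}
&\ge\sum_{i,j\in U_k}\frac{w_{ij}(k)}b\log\Big(1+b\frac{z_j(k)}{z_i(k)}\Big)\\
&\ge\frac{\log(1+b)}b\Big(\one^\top W(k)\one-2b\,|V\setminus U_k|\Big).
\end{align*}
Consequently,
\[
n\log Z_T\ge\frac{\log(1+b)}b\,(J_0T-4bC_T)-2C_T\log(1/a).
\]
Lemma~\ref{lem:lower} gives the first inequality. The second follows from $2b/\log(1+b)\le2/\log2<3$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:general}:}
Let $\beta_-$ be the least positive entry and $\beta_+$ the largest row sum among the $\bar B(k)$. Then $h\beta_-\le h\beta_+\le1$. The averaged matrix is irreducible, so it has a positive Perron vector $v$. Each entry of $Fv$ is $1+hp\lambda+O(h^2)$ times the corresponding entry of $v$. Hence $\log r=h\lambda+O(h^2)$, and it suffices to prove
\begin{equation}\label{eq:goal}
(\log r)/J^*=\kappa^{-1}\log(1/h)+O(1).
\end{equation}
We identify a campaign with the doses $d(k)=\one_{S_k}$. Then $M(k)=P_k+W(k)$, where $P_k=\diag(\one_{V\setminus S_k})$. The two summands correspond to stays and moves.

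\emph{Upper bound on $J^*$.} Take a campaign with $H(S)>0$. Delete every period $\{jp,\dots,jp+p-1\}$ that contains no treatment. This does not decrease $H(S)$, because a route for the shorter campaign extends by stays to a route for the original one. So we may assume $\ell\le p|S|$.

Expand $M_{\ell:0}$ into $2^\ell$ products. A product with fewer than $H(S)$ factors $W(k)$ is zero, and every other product has infinity norm at most $(h\beta_+)^{H(S)}$. Thus $\rho(M_{\ell:0})\le\mu:=2^{p|S|}(h\beta_+)^{H(S)}$. Fix a small $h$, and let $|S|/H(S)$ approach $\kappa$. Then $\mu<1$, and Lemma~\ref{lem:upper} gives
\[
(\log r)/J^*\ge\kappa^{-1}\log\frac1{h\beta_+}-p\log2 .
\]

\emph{Lower bound on $J^*$.} Put $m=\lceil1/(h\beta_+)\rceil$, $N=nmp$ and $E=F^{nm}$. Since $1\le mh\beta_+\le2$, we have $\rho(E)=r^N\le e^{2np}$. Since $F^m\ge I+mW(0)$, Assumption~\ref{as:2} gives $E\ge\eta_0\one\one^\top$, with $\eta_0=(\beta_-/\beta_+)^n$. For $j\ge2$,
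\[
E^j\ge\eta_0^2\,(\one^\top E^{j-2}\one)\,\one\one^\top\ge\eta_0^2\,r^{(j-2)N}\one\one^\top .
\]
Therefore, with $\eta=\eta_0^2e^{-4np}$, which does not depend on $h$,
\begin{equation}\label{eq:mix}
E^j\ge\eta\,r^{jN}\one\one^\top\qquad\text{for all }j\ge1 .
\end{equation}

Take doses in $\{0,1\}$ and a multiple $T$ of $N$. Cut the $T$ steps into blocks of length $N$. Call a block \emph{active} if it contains a treatment, and \emph{idle} otherwise. There are at most $C_T$ active blocks. Hence there are at most $C_T+1$ maximal runs of idle blocks, of total length at least $T-NC_T$.

Apply \eqref{eq:mix} to each idle run in $Z_T=\one^\top M_{T:0}\one$. The product then splits into scalar factors. A maximal run of active blocks is a campaign $S$, and it contributes the sum of the entries of its transition matrix. An optimal route shows that this sum is at least $(h\beta_-)^{H(S)}\ge(h\beta_-)^{|S|/\kappa}$. Thus
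\[
Z_T\ge\eta^{C_T+1}\,r^{T-NC_T}\,(h\beta_-)^{C_T/\kappa}.
\]
Lemma~\ref{lem:lower} gives
\[
(\log r)/J^*\le\kappa^{-1}\log\frac1{h\beta_-}+2np+\log\frac1\eta ,
\]
which completes the proof of \eqref{eq:goal}.~$\square$

\subsection*{Proof of Theorem~\ref{thm:oct}:}
Write $\tau=\tau(G)$. The lower bound rests on the following counting lemma. We state it for real numbers, since it is used again for Theorem~\ref{thm:uniform}.

\begin{lem}\label{lem:levels}
Let $G$ be a connected undirected graph on $V$. Let real numbers $f_i(k)$, $0\le k\le T$, satisfy $f_i(0)=0$, and $f_i(k+1)\le f_j(k)+1$ whenever $i$ and $j$ are adjacent. Put $y_i(k)=\max_{t\le k}f_i(t)$. Then
\[
\sum_{i\in V}\sum_{k<T}\min\{1,\;y_i(k+1)-y_i(k)\}\ge\frac{n+\tau}2\,\Big\lfloor\min_if_i(T)\Big\rfloor .\qquad\blacksquare
\]
\end{lem}
\textit{Proof:} Let $H=\lfloor\min_if_i(T)\rfloor$; we may assume $H\ge1$. Each $y_i$ is nondecreasing, and $y_i(k+1)\le y_j(k)+1$ for adjacent $i,j$. For $s\in[0,H)$, let $t_i(s)$ be the unique $k$ with $y_i(k)\le s<y_i(k+1)$. If $i,j$ are adjacent, $s+1<H$ and $k=t_i(s+1)$, then $y_j(k)\ge y_i(k+1)-1>s$. Hence
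\begin{equation}\label{eq:order}
t_j(s)<t_i(s+1).
\end{equation}
For $0\le s<H-1$, let $\Gamma(s)=\{i:t_i(s)=t_i(s+1)\}$ be the set of vertices that pass two levels in one step. This set is independent: for adjacent $i,j\in\Gamma(s)$, possibly equal, \eqref{eq:order} would give both $t_j(s)<t_i(s)$ and $t_i(s)<t_j(s)$. Also, $\Gamma(s)$ and $\Gamma(s+1)$ are disjoint whenever both are defined. Indeed, each $i$ has a neighbor $j$, and $t_i(s)<t_j(s+1)<t_i(s+2)$. Therefore any one of these sets, or any two consecutive ones, have total size at most $n-\tau$.

Fix $s\in[0,1)$. The number of distinct pairs $(i,t_i(s+m))$, with $i\in V$ and $m\in\{0,\dots,H-1\}$, is
\[
nH-\sum_{m=0}^{H-2}|\Gamma(s+m)|\ge nH-\Big\lceil\frac{H-1}2\Big\rceil(n-\tau)\ge\frac{n+\tau}2H .
\]
A given pair $(i,k)$ occurs for a set of $s\in[0,1)$ of measure at most $\min\{1,y_i(k+1)-y_i(k)\}$. Integrating over $s$ proves the lemma.~$\square$

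Given a campaign $S$, let $f_i(k)$ be the least number of moves in a route for the first $k$ steps that ends at $i$. These numbers satisfy the hypotheses of Lemma~\ref{lem:levels}, and $\min_if_i(\ell)=H(S)$. If $i\notin S_k$, then $f_i(k+1)\le f_i(k)$, so $y_i$ does not increase at step $k$. The lemma gives $|S|\ge\frac{n+\tau}2H(S)$. Thus $\kappa\ge(n+\tau)/2$.

Conversely, partition $V$ into independent sets $V_0,V_1$ and a set $R$ of size $\tau$, and treat $V_0,R,V_1,R$ cyclically. Each cycle has size $n+\tau$. Define $\phi_k:V\to\mathbb Z$ by $\phi_{k+4}=\phi_k+2$ and
\[
\begin{array}{c|ccccc}
 &\phi_0&\phi_1&\phi_2&\phi_3&\phi_4\\\hline
V_0&0&2&2&2&2\\
R&1&1&2&2&3\\
V_1&1&1&1&3&3
\end{array}
\]
Since $V_0$ and $V_1$ are independent, the table shows that
\begin{equation}\label{eq:phi}
\phi_{k+1}(i)=\phi_k(i)\ \text{ if }i\notin S_k,\qquad \phi_{k+1}(i)\le\phi_k(j)+1\ \text{ if $i,j$ are adjacent.}
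\end{equation}
Along a route, $\phi_k(i_k)$ is therefore unchanged by a stay, and rises by at most one at a move. Over $m$ cycles it rises by at least $2m-1$. Letting $m\to\infty$ through multiples of $p$ gives $\kappa\le(n+\tau)/2$. The formula for $J^*$ now follows from Theorem~\ref{thm:general}.~$\square$

\subsection*{Proof of Theorem~\ref{thm:uniform}:}
Here $\kappa=(n+\tau(G))/2$ and $r=1+b$. Put $g=\log(1+b)$ and $L=\log((1+b)/a)$.

\emph{Upper bound.} Use the cyclic campaign above, and let $v_k$ have entries $b^{\phi_k(i)}$. By \eqref{eq:phi}, $P_kv_k\le v_{k+1}$ and $Wv_k\le v_{k+1}$. Hence $M_{4:0}v_0\le16b^2v_0$, and so $\rho(M_{4:0})\le16b^2$. For $b<1/4$, Lemma~\ref{lem:upper} gives $J^*\le\kappa g/\log(1/(4b))$. This implies the stated upper bound for small $b$.

\emph{Lower bound.} Take doses in $\{0,1\}$, and define
\[
\zeta(k)=(1+b)^{-k}z(k),\qquad f_i(k)=-L^{-1}\log\zeta_i(k).
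\]
For adjacent $i,j$ we have $\zeta_i(k+1)\ge e^{-L}\zeta_j(k)$, so Lemma~\ref{lem:levels} applies. Moreover, $f_i(T)\ge(gT-\log Z_T)/L$. Let $Y$ be the sum of $y_i(k+1)-y_i(k)$ over all $i$ and $k<T$ with $d_i(k)=0$. The lemma gives
\begin{equation}\label{eq:count}
C_T+Y\ge\kappa\Big(\frac{gT-\log Z_T}L-1\Big).
\end{equation}
It remains to bound $Y$. Note that
\begin{equation}\label{eq:slow}
\zeta_i(k+1)\ge e^{-g}\zeta_i(k)\qquad\text{if }d_i(k)=0 .
\end{equation}
Fix an integer $q\ge1$, and put $m=\lceil1/g\rceil$ and $N=qm$, so that $1\le mg\le2$. Let $T$ be a multiple of $N$, and cut the steps into blocks of length $N$. Consider a block that starts at time $k_0$ and contains $c$ treatments.

\emph{Step 1: discarding agents affected by treatment.} Let $U$ be the set of agents not treated in the block, so that $|V\setminus U|\le c$. Let $Q$ be the principal submatrix of $(I+W)/(1+b)$ indexed by $U$. It is symmetric and nonnegative, with $Q\one\le\one$. It is positive semidefinite because $\rho(W)=b\le1$. For the restriction of $\zeta$ to $U$ we have
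\begin{equation}\label{eq:heat}
\zeta_U(k_0+t)\ge Q^t\zeta_U(k_0),\qquad0\le t\le N .
\end{equation}
By symmetry and regularity, $\one^\top(\one-Q\one)\le cb/(1+b)\le cg$. Hence
\[
\one^\top(\one-Q^N\one)=\sum_{t<N}\one^\top Q^t(\one-Q\one)\le Ncg\le2qc .
\]
Thus the set $U'=\{i\in U:[Q^N\one]_i\ge1/2\}$ satisfies $|V\setminus U'|\le c+4qc\le5qc$. By \eqref{eq:slow}, each agent contributes at most $Ng/L\le2q/L$ to $Y$ in this block. So the agents outside $U'$ contribute at most $10q^2c/L$.

\emph{Step 2: large decreases are rare in $U'$.} For $t\le N$ and $s>0$, let
\[
A=\{i\in U':\zeta_i(k_0+t)\le e^{-s}\zeta_i(k_0)\}.
\]
If $A$ is nonempty, then
\[
e^{-s}|A|\ge\sum_{i,j\in A}[Q^t]_{ij}\frac{\zeta_j(k_0)}{\zeta_i(k_0)}\ge\one_A^\top Q^t\one_A\ge\frac{(\one_A^\top Q^t\one)^2}{\one^\top Q^t\one}\ge\frac{|A|^2}{4n}.
\]
The four inequalities use, in order, \eqref{eq:heat}; symmetry and $\xi+1/\xi\ge2$; the Cauchy--Schwarz inequality for the positive semidefinite matrix $Q^t$; and $Q^N\one\le Q^t\one\le\one$. Hence $|A|\le4ne^{-s}$.

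\emph{Step 3: summation.} For $i\in U'$, let
\[
\xi_i=\max_{0\le t\le N}\log\frac{\zeta_i(k_0)}{\zeta_i(k_0+t)} .
\]
Over the block, $y_i$ rises by at most $\xi_i/L$. By \eqref{eq:slow}, restricting the maximum to $t\in\{0,m,\dots,(q-1)m\}$ lowers it by at most $2$. By Step~2, at most $n\min\{1,4qe^{-s}\}$ agents of $U'$ have $\xi_i\ge2+s$. Integrating over $s>0$ gives $\sum_{i\in U'}\xi_i\le n(3+\log(4q))$.

There are $T/N\le gT/q$ blocks, so
\[
LY\le10q^2C_T+\frac{gT}q\,n\,(3+\log(4q)).
\]
Substitute this in \eqref{eq:count}, and use $n\le2\kappa$:
\[
\log Z_T\ge gT\Big(1-\frac{6+2\log(4q)}q\Big)-\frac{L+10q^2}\kappa\,C_T-L .
\]
Lemma~\ref{lem:lower} gives
\[
J^*\ge\frac{\kappa g}{L+10q^2}\Big(1-\frac{6+2\log(4q)}q\Big).
\]
Choose $q=\lceil L^{1/3}\rceil$. Since $a\le b$, as $b\to0$ we have $L\to\infty$, $L/\log(1/a)\to1$ and $g/b\to1$, uniformly over networks. The stated lower bound follows.~$\square$

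\subsection*{Proof of Theorem~\ref{thm:hard}:}
We use two known results.
\begin{enumerate}[label=(\alph*)]
\item There is $c_0>1$ such that approximating the independence number $\alpha(G)$ of a cubic graph within a factor $c_0$ is NP-hard \cite{chlebik}.
\item Assuming the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish $m$-vertex graphs with two disjoint independent sets, each of size at least $(1/2-\eta)m$, from those with no independent set of size at least $\eta m$ \cite{bansal}.
\end{enumerate}
Both $\alpha(G)$ and $m+\tau(G)$ are additive over components. It is therefore enough to approximate them for a connected graph $G$ on $m$ vertices.

(i) Let $G$ be cubic. Replace each vertex by two adjacent twins, and each edge by the four edges between the corresponding twins. The resulting graph $G'$ is connected and has all degrees equal to seven. Its independence number is $\alpha(G)$, and it has two disjoint independent sets of that size. Hence $\tau(G')=2m-2\alpha(G)$ and $\kappa=2m-\alpha(G)$.

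Give every edge the rational weight $a$, so that $b=7a$. By Theorem~\ref{thm:uniform}, if the constants $a$ and $c-1$ are small enough, a $c$-approximation of $J^*$ determines $2m-\alpha(G)$ within any prescribed relative error, for all $m$. Since $\alpha(G)\ge m/4$, it determines $\alpha(G)$ within eight times that relative error. Now apply (a).

(ii) Take two copies of $G$, with weight $a$ on every edge. Join each vertex $v$ to its copy by an edge of weight $(m-\deg v)a\ge a$. The resulting network is connected and $b$-regular with $b=ma$. Its graph $G'$ has $\tau(G')=2\tau(G)$. Indeed, each copy needs $\tau(G)$ deletions. If the same optimal set is deleted from both copies, the remainder is properly two-colored by using opposite colorings in the two copies. Hence $\kappa=m+\tau(G)$.

Take $a=(2m)^{-K}$ for a large fixed integer $K$. The input has polynomial size, $b\le2^{1-K}$, and $\log(1/a)/\log(1/b)\le K/(K-1)$. Given $c<2$, fix $c'\in(c,2)$. For large $K$, Theorem~\ref{thm:uniform} converts a $c$-approximation of $J^*$ into a $c'$-approximation of $m+\tau(G)$. In the two cases of (b), this quantity is at most $(1+2\eta)m$ and at least $(2-2\eta)m$, respectively. For small $\eta$ the ratio of these bounds exceeds $c'$, so the two cases can be distinguished.~$\square$

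\end{document}
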